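\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathrm{Prob}\left(#1\right)}
\newcommand{\yd}{y^\dagger}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{frontmatter}
\title{Sample moments and truncated moments of log-exponential-power law random variables: a short proof by clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns the estimator $S(n,q)=\sum_{k=1}^n X_k^q/n$ for \emph{i.i.d.} variables $X=\exp Y$, where $Y$ has a tail of type $e^{-y^\rho}$ and the order $q$ may grow with $n$.
Angeletti, Bertin and Abry showed that, almost surely and at the scale $\ln n$, the logarithm of $S(n,q)$ follows that of a truncated moment.
A one-page, self-contained proof of their theorem is given.
Both quantities are compared with the mean of a single bounded variable, obtained by clipping $Y$ slightly below the typical sample maximum, so that neither has to be evaluated.
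The proof needs one hypothesis fewer and yields an explicit error bound.
This bound enlarges the admissible range of orders, up to a growth rate which is shown to be sharp.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

\noindent{\bf Motivation.}\quad
A sample of size $n$ rarely reaches a region of probability much smaller than $1/n$. For large $q$, the estimator
\[
S(n,q)=\frac1n\sum_{k=1}^n X_k^q,\qquad X_k=\exp Y_k,
\]
is thus expected to measure a moment $M_T(n,q)$ truncated at the $(1-1/n)$-quantile, rather than $\E X^q$.
The main theorem of Angeletti, Bertin and Abry \cite[Eqs.~(24)--(25)]{ABA} makes this precise for log-exponential-power laws of exponent $\rho>1$. If the positive orders $q(n)$ satisfy
\begin{equation}
\label{eq:range}
q(n)\ll(\ln n)^{2-1/\rho-\epsilon}\quad\text{for some }\epsilon>0,
\end{equation}
then
\begin{equation}
\label{eq:ABA}
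\frac{\ln S(n,q(n))}{\ln n}\ \overset{\text{a.s.}}{\longrightarrow}\ \lim_{n\to+\infty}\frac{\ln M_T(n,q(n))}{\ln n},
\end{equation}
the limit on the right being understood to exist. This result underlies their critical order $q_c(n)$, beyond which $\ln S(n,q)$ becomes linear in $q$.

The proof in \cite[Appendix~B]{ABA} works along a sparse subsequence of sample sizes and interpolates between them. It cuts the range of $Y$ into a growing number of cells, bounds the population of every cell from above and that of the dominant cell from below, and matches the outcome with a saddle-point evaluation of $M_T$.

Since $nS(n,q)$ is the partition function of a Random Energy Model (REM) \cite{Derrida}, Eq.~\eqref{eq:ABA} is related to the convergence of the REM free energy, established in \cite{Eisele,OP}. Limit laws for such sums, with the tails considered here, are derived in \cite{BBM}.
The shortest general proof of almost sure convergence of the free energy known to us is that of Jana and Rao \cite{JR} (see also \cite{DW}). It too counts sample points in intervals, then deduces a large deviation principle for the empirical measure and applies Varadhan's lemma.
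It concerns sizes $n=2^N$ and a fixed temperature, which corresponds to $q$ proportional to $q_c(n)$. Condition~\eqref{eq:range}, in contrast, involves all $n$ and lets $q/q_c$ oscillate or diverge.

\medskip
\noindent{\bf Goals, Contributions and Outline.}\quad
The purpose of this note is to prove Eq.~\eqref{eq:ABA}, on the whole range \eqref{eq:range}, without cells, subsequences, saddle points or large deviation theory.
The hypotheses are recalled in Section~\ref{sec:RV}.
Section~\ref{sec:main} states the theorem in a quantitative form, explains the argument and draws two consequences.
The complete proof is in \ref{app:proof}. The consequences, which this proof does not use, are established in \ref{app:transition}.

The tools are classical: the Borel--Cantelli control of a sample maximum \cite[Section~3.5]{EKM} and the Chernoff--Hoeffding bound \cite{Chernoff,Hoeffding}, both rederived where they are used.
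Cutting a sum at a high level before applying a concentration inequality is also a familiar idea, found for the REM in \cite{BKL}, for importance sampling in \cite{CD} and for trimmed sums in \cite{KS}.
What is contributed here is the observation that one clipping level, independent of $q$, controls $S$ and $M_T$ together on both sides of the transition.

\section{Class of random variables}
\label{sec:RV}

\noindent{\bf Log-exponential-power law.}\quad
Let $Y,Y_1,Y_2,\dots$ be \emph{i.i.d.} with a continuous distribution function, and write $\Prob{Y>y}=e^{-h(y)}$.
In \cite{ABA}, $h(y)=L(y)y^\rho$ with $\rho>1$, where $L$ is slowly varying, twice differentiable, and such that $yL'/L\to0$ and $(yL'/L)'\to0$.
The second derivative plays no role below. It is only assumed that $h$ is finite, that it is differentiable for large $y$, and that its local exponent converges:
\begin{equation}
\label{eq:H}
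\rho_l(y)=\frac{yh'(y)}{h(y)}\ \underset{y\to+\infty}{\longrightarrow}\ \rho>1 .
\end{equation}
As $\rho_l=\rho+yL'/L$, this covers the whole class of \cite{ABA}, and in particular the log-normal and log-Weibull laws. Throughout, $p=\Prob{Y\ge0}>0$.

\medskip
\noindent{\bf Consequences.}\quad
By Eq.~\eqref{eq:H}, $h$ is eventually strictly increasing. For every large real $t$, there is thus a unique $\yd(t)$ such that
\begin{equation}
\label{eq:ydag}
h(\yd(t))=\ln t,\qquad\text{that is,}\qquad\Prob{Y>\yd(t)}=\frac1t,
\end{equation}
and $\yd(t)$ increases to $+\infty$. L'H\^opital's rule gives $\ln h(y)/\ln y\to\rho$, whence $\yd(t)=(\ln t)^{1/\rho+o(1)}$.

\section{Sample moment estimator and truncated moment: comparison by clipping}
\label{sec:main}

\subsection{Truncated moment and critical order}

With the notation $\E[Z;A]=\E[Z\mathbf 1_A]$, the truncated moment of \cite[Eq.~(23)]{ABA} is
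\begin{equation}
M_T(n,q)=\E\left[e^{qY};\,0\le Y\le\yd(n)\right].
\end{equation}
The critical order is taken to be
\begin{equation}
\label{eq:qc}
q_c(n)=\frac{\rho\ln n}{\yd(n)}=(\ln n)^{1-1/\rho+o(1)},
\end{equation}
which is asymptotically equivalent to the expression in \cite[Eq.~(33)]{ABA}. As in that work, negative orders are not considered.

\subsection{Almost sure equivalence}

\begin{theorem}
\label{th:main}
Assume Eq.~\eqref{eq:H}, and let $q=q(n)\ge0$ be any deterministic sequence. Almost surely, for all large $n$,
\begin{equation}
\label{eq:main}
\left|\ln S(n,q)-\ln M_T(n,q)\right|\ \le\ \ln\frac4p+5\,\frac{q}{q_c(n)}\,\ln\ln n .
\end{equation}
\end{theorem}

Dividing by $\ln n$ shows that
\begin{equation}
\label{eq:diff}
\frac{\ln S(n,q(n))-\ln M_T(n,q(n))}{\ln n}\ \overset{\text{a.s.}}{\longrightarrow}\ 0
\end{equation}
as soon as
\begin{equation}
\label{eq:newrange}
\frac{q(n)}{q_c(n)}=o\left(\frac{\ln n}{\ln\ln n}\right).
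\end{equation}
Under Condition~\eqref{eq:range}, Eq.~\eqref{eq:qc} gives $q/q_c\le(\ln n)^{1-\epsilon+o(1)}$, so Condition~\eqref{eq:newrange} holds.
Eq.~\eqref{eq:ABA} follows, whether its limit is finite or infinite.

The idea of the proof (cf.~\ref{app:proof}) is to surround $\yd(n)$ by two levels $a<b$, exceeded with probabilities $(\ln n)^2/n$ and $1/(n(\ln n)^2)$.
Eventually no observation exceeds $b$. Replacing $Y$ by $\min(Y,a)$ then changes $S$, and also $M_T$, by a factor of at most $e^{q(b-a)}$.
The clipped variable $e^{q\min(Y,a)}$ takes its largest value with probability at least $(\ln n)^2/n$, whatever $q$ is. This alone forces its sample mean to lie within a factor $2$ of its expectation.
There is thus no need to know which values of $Y$ dominate the moment.

\subsection{Phase transition and admissible orders}

The linearization effect follows from Theorem~\ref{th:main} and an estimate of the single moment $\E X^{q_c}$.

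\begin{proposition}
\label{pr:transition}
Assume Eq.~\eqref{eq:H}, and let $q=q(n)\ge0$ satisfy Condition~\eqref{eq:newrange}. Almost surely,
\[
\ln S(n,q)=o(\ln n)+
\begin{cases}
\ln\E X^q & \text{if } q\le q_c(n),\\[1mm]
\left(\rho\,q/q_c(n)-1\right)\ln n & \text{if } q\ge q_c(n).
\end{cases}
\]
\end{proposition}

This is a precise form of \cite[Eq.~(29)]{ABA}. The term $-\ln n$, left out of that approximation, is present in \cite[Eq.~(28)]{ABA}.
The same estimate shows that, in Condition~\eqref{eq:newrange}, $o$ cannot be replaced by $O$ without losing Eq.~\eqref{eq:diff}.

\begin{proposition}
\label{pr:sharp}
Assume Eq.~\eqref{eq:H}. If $q(n)/q_c(n)\ge c\ln n/\ln\ln n$ for some $c>0$ and all large $n$, then almost surely
\[
\limsup_{n\to+\infty}\frac{\ln S(n,q(n))-\ln M_T(n,q(n))}{\ln n}\ \ge\ c .
\]
\end{proposition}

Both propositions are proven in \ref{app:transition}.

\section{Conclusions}

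The almost sure equivalence between sample and truncated moments has been reduced to a bound on the sample maximum and the concentration of one bounded sum.
The shape of the tail enters the proof only in the last step, through the distance between two extreme quantiles.
For log-exponential-power laws, this gives Eq.~\eqref{eq:diff} for all orders negligible compared with $q_c(n)\ln n/\ln\ln n$, and this rate is sharp.
Like the theorem of \cite{ABA}, the result concerns independent observations. The estimation of $q_c$ and the correlated time series also studied in that work have not been addressed.

\appendix

\section{Almost sure equivalence: proof of Theorem~\ref{th:main}}
\label{app:proof}

Write $\ell=\ln n$, $\yd=\yd(n)$, $a=\yd(n/\ell^2)$ and $b=b_n=\yd(n\ell^2)$. Take $n$ large enough that $0<a<\yd<b$ and $\ell^2\ge2/p$. Define
\[
w(y)=\min\left(1,e^{q(y-a)}\right),\qquad m=\E\,w(Y)\ \ge\ \Prob{Y>a}=\frac{\ell^2}{n}.
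\]
The function $w$ is nondecreasing, with values in $[0,1]$. Considering $y\le a$ and $a<y\le b$ in turn shows that
\begin{equation}
\label{eq:sandwich}
e^{qa}\,w(y)\le e^{qy}\le e^{qb}\,w(y)\qquad\text{for all }y\le b .
\end{equation}

\noindent{\bf Truncated moment.}\quad
Since $w$ is nondecreasing, conditioning on $Y\ge0$ cannot lower the mean of $w(Y)$, so $\E[w(Y);Y\ge0]\ge pm$.
Also, $\E[w(Y);Y>\yd]=1/n\le m/\ell^2\le pm/2$.
Hence $\E[w(Y);0\le Y\le\yd]$ lies between $pm/2$ and $m$, and Eq.~\eqref{eq:sandwich} gives
\begin{equation}
\label{eq:MT}
\frac p2\,m\,e^{qa}\le M_T(n,q)\le m\,e^{qb}.
\end{equation}

\noindent{\bf Sample moment.}\quad
The probabilities $\Prob{Y_k>b_k}=1/(k(\ln k)^2)$ are summable. By the Borel--Cantelli lemma, almost surely $Y_k\le b_k$ for all large $k$. As $b_n$ increases to $+\infty$, it follows that $\max_{k\le n}Y_k\le b_n$ for all large $n$.

Let $T=\sum_{k=1}^n w(Y_k)$. For $s>0$ and $x\in[0,1]$, convexity gives $s^x\le1+(s-1)x$. By independence, $\E s^T\le(1+(s-1)m)^n\le e^{(s-1)nm}$.
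Markov's inequality for $s^T$, with $s=2$ and $s=1/2$, together with $nm\ge\ell^2$, yields
\[
\Prob{T\ge2nm}+\Prob{T\le nm/2}\le(e/4)^{nm}+(2/e)^{nm/2}\le2e^{-(\ln n)^2/7}.
\]
This is summable in $n$, so almost surely $m/2\le T/n\le2m$ for all large $n$.
Averaging Eq.~\eqref{eq:sandwich} over $Y_1,\dots,Y_n$ then gives, almost surely for all large $n$,
\begin{equation}
\label{eq:S}
\frac12\,m\,e^{qa}\le S(n,q)\le2\,m\,e^{qb}.
\end{equation}

\noindent{\bf Comparison.}\quad
The unknown $m$ cancels between Eqs.~\eqref{eq:MT} and \eqref{eq:S}, leaving
\begin{equation}
\label{eq:free}
\left|\ln S(n,q)-\ln M_T(n,q)\right|\le\ln\frac4p+q\,(b-a).
\end{equation}
By the mean value theorem, there is $\xi\in(a,b)$ such that
\[
4\ln\ell=h(b)-h(a)=\frac{b-a}{\xi}\,\rho_l(\xi)\,h(\xi)\sim\frac{b-a}{\xi}\,\rho\,\ell,
\]
where Eq.~\eqref{eq:H} and $|h(\xi)-\ell|\le2\ln\ell$ have been used.
In particular, $|\yd-\xi|\le b-a=o(\xi)$. Thus $\xi\sim\yd=\rho\ell/q_c$, and
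\begin{equation}
\label{eq:width}
b-a\sim\frac{4\ln\ell}{q_c}.
\end{equation}
Inserting this into Eq.~\eqref{eq:free} proves Eq.~\eqref{eq:main}. \qed

\section{Phase transition and admissible orders: proofs}
\label{app:transition}

The notation of \ref{app:proof} is kept.

\subsection{Moment of critical order}

Both propositions rest on the estimate
\begin{equation}
\label{eq:K}
K_n:=\E\,e^{q_c(Y-\yd)}\le n^{-1+o(1)} .
\end{equation}
It is an instance of Kasahara's theorem \cite{Kasahara}, and is proven directly here.

Fix $0<\eta<\min(1,\rho-1)$, and $y_1>0$ such that $|\rho_l-\rho|\le\eta$ on $[y_1,+\infty)$. Take $n$ so large that $\yd\ge y_1$.
For $y=u\yd\ge y_1$, the mean value theorem, applied to $\ln h$ as a function of $\ln y$, gives $h(y)=\ell u^r$ for some $r$ with $|r-\rho|\le\eta$. Since $q_cy=\rho\ell u$,
\begin{equation}
\label{eq:tangent}
q_cy-(1-\eta)h(y)\le c_\eta\,\ell,
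\end{equation}
where
\[
c_\eta=\max_{|r-\rho|\le\eta}\ \max_{u\ge0}\left(\rho u-(1-\eta)u^r\right)
=\max_{|r-\rho|\le\eta}\ \rho\,\frac{r-1}{r}\left(\frac{\rho}{(1-\eta)r}\right)^{\frac1{r-1}}>0 .
\]
For large $n$, Eq.~\eqref{eq:tangent} also holds for all $y<y_1$, because its left side is then at most $q_cy_1=o(\ell)$.
The distribution function being continuous, $h(Y)$ is a standard exponential variable, so $\E e^{(1-\eta)h(Y)}=1/\eta$.
Therefore $K_n\le n^{c_\eta-\rho}/\eta$ for large $n$. As $c_\eta\to\rho-1$ when $\eta\to0$, Eq.~\eqref{eq:K} follows.

For $q\ge q_c$ and $Y\le\yd$, one has $q(Y-\yd)\le q_c(Y-\yd)$, so $M_T(n,q)\le e^{q\yd}K_n$. Hence, uniformly in $q\ge q_c$,
\begin{equation}
\label{eq:upper}
\ln M_T(n,q)\le q\yd-\ell+o(\ell).
\end{equation}

\subsection{Proof of Proposition~\ref{pr:transition}}

By Eq.~\eqref{eq:diff}, it suffices to prove the statement with $M_T$ in place of $S$.
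Eq.~\eqref{eq:MT} gives $M_T\ge e^{qa}/n$, while Eq.~\eqref{eq:width} and Condition~\eqref{eq:newrange} give $q(\yd-a)=o(\ell)$. Thus
\begin{equation}
\label{eq:lower}
\ln M_T(n,q)\ge q\yd-\ell-o(\ell).
\end{equation}
For $q\ge q_c$, the claim follows from Eqs.~\eqref{eq:upper} and \eqref{eq:lower}, since $q\yd=\rho\ell\,q/q_c$.

For $q\le q_c$, splitting $\E X^q$ over $Y<0$, $0\le Y\le\yd$ and $Y>\yd$ gives
\[
M_T\le\E X^q\le1+M_T+e^{q\yd}K_n .
\]
Here $1\le2M_T/p$ because $M_T\ge p-1/n\ge p/2$, and $e^{q\yd}K_n\le n^{o(1)}M_T$ by Eqs.~\eqref{eq:K} and \eqref{eq:lower}. Hence $\ln\E X^q=\ln M_T+o(\ell)$. \qed

\subsection{Proof of Proposition~\ref{pr:sharp}}

The events $\{Y_n>\yd(n\ell)\}$ are independent, and their probabilities $1/(n\ln n)$ have an infinite sum. By the second Borel--Cantelli lemma, almost surely infinitely many of them occur.
For each such $n$, keeping only the last term of $S$ gives $\ln S(n,q)\ge q\,\yd(n\ell)-\ell$.

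The computation leading to Eq.~\eqref{eq:width}, carried out on the interval $[\yd(n),\yd(n\ell)]$, gives $\yd(n\ell)-\yd(n)\sim\ln\ell/q_c$.
Since $q\ge q_c$ for large $n$, Eq.~\eqref{eq:upper} shows that, along these values of $n$,
\[
\ln S(n,q)-\ln M_T(n,q)\ge(1-o(1))\,\frac q{q_c}\ln\ell-o(\ell)\ge(c-o(1))\,\ell ,
\]
which is the claim. \qed

\end{document}
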